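# A Short Proof of the Optimal Hoeffding-like Inequality under a Symmetry Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bentkus, Geuze and van Zuijlen bounded the upper tail of a sum of i.i.d. symmetric random variables with values in $[-b,b]$ and variance $\sigma^2>0$. This note proves their inequality, for all $t\in[0,b]$, in a few lines. The Bernstein trick is kept, but the exponential moment is read as a mean square, which one chord of $\sinh$ compares with the variance. The proof needs no power series, no extremal problem over measures and no minimization. Optimality among the bounds given by the Bernstein trick follows separately from $e^y\ge 1+y$.

*Keywords:* Hoeffding inequalities, tail probability upper bounds, symmetric distributions, convexity.

## 1 Motivation

An auditor who inspects only a sample of a financial statement needs a tail bound to turn the observed errors into a confidence bound. Hoeffding's inequalities [4] serve this purpose for bounded errors. Bentkus, Geuze and van Zuijlen [1] improved on them for symmetric errors of known variance. Sason [6] obtained the same exponent for conditionally symmetric martingales with bounded jumps, and Fan, Grama and Liu [3, Corollary 2.5] extended his result. The use of hyperbolic functions in such bounds goes back at least to Prokhorov [5].

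The proofs in [1] and [6] estimate an exponential moment by means of the power series of $\cosh$, and then minimize over a free parameter. The observation behind this note is that both sides of the underlying pointwise estimate are perfect squares. After taking square roots, it says only that a convex function lies below its chord.

## 2 Notation and presentation

Fix $n\ge1$ and $b>0$. Let $X,X_1,\dots,X_n$ be i.i.d. and *symmetric*, meaning that $X$ and $-X$ have the same law. Suppose that $X\le b$. Then $|X|\le b$ almost surely, $\mathbb EX=0$, and the variance is $\sigma^2=\mathbb EX^2$. We assume $\sigma^2>0$, as the formula in [1] requires; otherwise all the variables vanish. Put

$$S=X_1+\dots+X_n,\qquad p=\sigma^2/b^2\in(0,1].$$

The Bernstein trick is the inequality $\mathbf 1_{\{S\ge nt\}}\le e^{h(S-nt)}$ for $h\ge0$. Writing $h=2u$ and using independence, we get

$$\mathbb P\{S\ge nt\}\le\left(e^{-2ut}\,\mathbb Ee^{2uX}\right)^n\qquad(u\ge0).\tag{1}$$

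The exponent is halved because symmetry then produces a square:

$$\mathbb Ee^{2uX}=\mathbb E\,\frac{e^{2uX}+e^{-2uX}}2=1+2\,\mathbb E\sinh^2(uX).\tag{2}$$

A linear bound on $|\sinh(uX)|$ will therefore bring in the variance.

To state the result, define for $0\le t<b$

$$a=\frac{b+t}{b-t},\qquad c=\frac{1-p}{p}\,\frac{t}{b-t},\qquad V=V(t)=\frac{\sqrt{a+c^2}-c}{a},$$

and

$$H(t)=\frac p2\,V^{\frac{t-b}{b}}+(1-p)\,V^{\frac tb}+\frac p2\,V^{\frac{t+b}{b}}.\tag{3}$$

At $t=b$ these expressions are undefined. There we set $H(b)=p/2$, which Section 4 shows to be the limit of (3).

**Theorem 2.1** (Bentkus, Geuze and van Zuijlen [1, Theorem 2.1]) *Let $b>0$, and let $X_1,\dots,X_n$ be i.i.d. and symmetric, with $X_i\le b$ and variance $\sigma^2>0$. Then*

$$\mathbb P\{X_1+\dots+X_n\ge nt\}\le H(t)^n\qquad\text{for all } t\in[0,b].$$

The same paper shows that (1) can give nothing better. We recover this too, although the proof of the Theorem does not depend on it. Let $\xi$ take the values $-b,0,b$ with probabilities $p/2,\,1-p,\,p/2$.

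**Proposition 2.2** ([1]) *For each $h>0$, the law of $\xi$ is the unique maximizer of $\mathbb Ee^{hX}$ among symmetric laws on $[-b,b]$ with variance $\sigma^2>0$. Moreover,*

$$H(t)=\inf_{h>0}e^{-ht}\,\mathbb Ee^{h\xi}\qquad\text{for all } t\in[0,b].$$

## 3 Discussion of the Result

Take $b=1$. The earlier proofs and the present one all reach the estimate

$$\mathbb Ee^{hX}\le1+p(\cosh h-1).\tag{4}$$

They differ in how they get there.

- In [1] the law is folded onto $[0,1]$ and a supremum over measures is evaluated. This uses the auxiliary function $(\cosh hx-1)/x^2$, whose monotonicity comes from its power series.
- The argument closest to ours is [6, Lemma 1 and Corollary 4]. It takes a chord in the variable $y=x^2$. This requires convexity of the auxiliary function $\cosh(h\sqrt y)$, again obtained from a power series.
- The shortest earlier route known to me is the case $m=2$ of [6, Theorem 3]. It expands $\mathbb Ee^{hX}$ in a series, discards the odd moments and bounds all higher even moments by the second.

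Identity (2) replaces these devices by the convexity of $\sinh$ itself. There is no auxiliary function to study, no series to integrate and no higher moment to estimate.

The minimization over $h$ is not needed for the Theorem either, since the only property of $V$ that matters is $0<V\le1$. This second saving could also be made in the earlier proofs. Once it is made, the gain over the termwise argument of [6] lies in the tools used rather than in length.

The ingredients are classical. Estimating an exponential moment by a chord is the method of Hoeffding [4, Lemma 1]. The half-angle identity and the chord inequality for $\sinh$ are textbook facts. The verification of the minimum in Proposition 2.2 is a form of the arithmetic-geometric mean argument of geometric programming [2]. The contribution of this note is their combination into a proof of this theorem, which I have not seen elsewhere.

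Finally, the bound at $t=b$ is $(\sigma^2/2b^2)^n$, and copies of $\xi$ attain it. This agrees with [6, Theorem 1]. It is also the size of the jump of the bound at $b$, for which the 2004 report version of [1] gives $\sigma^2/b^2$.

## 4 The formal proofs and some explanations

Dividing the variables, $t$ and $\sigma$ by $b$ changes none of $p,a,c,V,H$. So let $b=1$, and hence $\mathbb EX^2=p$.

**Proof of Theorem 2.1.** Let $t<1$. Since $a\ge1$ and $c\ge0$, we have $0<\sqrt{a+c^2}-c\le\sqrt a\le a$. Thus $V=e^{-2u}$ for some $u\ge0$.

On $[0,u]$ the function $\sinh$ is convex, as $\sinh''=\sinh\ge0$, so it lies below its chord. Since it is odd and $|X|\le1$, this gives

$$|\sinh(uX)|\le|X|\sinh u.$$

Square this and insert it in (2):

$$\mathbb Ee^{2uX}\le1+2p\sinh^2u=\frac p2\,e^{2u}+(1-p)+\frac p2\,e^{-2u}.\tag{5}$$

Multiplied by $e^{-2ut}=V^t$, the right-hand side is $H(t)$. So (1) gives the claim.

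For $t=1$ we have $\mathbb P\{S\ge n\}=\mathbb P\{X=1\}^n$ and $2\,\mathbb P\{X=1\}=\mathbb P\{X^2=1\}\le p$. ∎

The rest of this section concerns only optimality and the limit at the endpoint.

**Proof of Proposition 2.2.** The derivation of (5) is valid for every $u>0$. By strict convexity, equality holds precisely when $|X|\in\{0,1\}$ almost surely. Given symmetry and $\mathbb EX^2=p$, this means that $X$ has the law of $\xi$.

For the second assertion, note that $e^{-ht}\,\mathbb Ee^{h\xi}=G_t(e^{-h})$, where

$$G_t(v)=\frac p2\,v^{t-1}+(1-p)\,v^t+\frac p2\,v^{t+1}.$$

The infimum of $G_1$ on $(0,1)$ is $p/2=H(1)$. Now let $t<1$, and denote the three terms of (3), in order, by $w_{-1},w_0,w_1$. Squaring $aV+c=\sqrt{a+c^2}$ gives $aV^2+2cV-1=0$. After multiplication by $\frac p2(1-t)V^{t-1}$, this reads

$$(t+1)\,w_1+t\,w_0+(t-1)\,w_{-1}=0.$$

Hence, for every real $y$,

$$G_t(Ve^y)=\sum_{j=-1}^{1}w_j\,e^{(t+j)y}\ \ge\ \sum_{j=-1}^{1}w_j\bigl(1+(t+j)y\bigr)=H(t),$$

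with equality at $y=0$. As $V\in(0,1]$ and $G_t$ is continuous, the infimum of $G_t$ on $(0,1)$ is $H(t)$. ∎

It remains to identify the limit at the endpoint. For $0\le t<1$ and $0<v<1$ we now have

$$\frac p2\le\frac p2\,V^{t-1}\le H(t)\le G_t(v).$$

Letting first $t\uparrow1$ and then $v\downarrow0$ shows that $H(t)\to p/2$, the value assigned in Section 2.
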